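\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\e}{\mathrm e}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1:}}
\newcommand{\rem}[1]{\par\medskip\textit{Remark #1:}}
\allowdisplaybreaks

\title{How much noisy data does online control need?\\
Tight bounds for systems with finite input memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how short the data record in data-driven online control can be
when outputs are measured with a small error $\delta$. We treat two classes of
systems with $m$ inputs, input memory $\ell$ and known poles. Let
$\Lambda=\log(1/\delta)$. For finite impulse response systems, estimating the
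steady-state gain to a small accuracy $\eps$ with bounded inputs takes
$\Theta(m+\ell+m\ell\log(\Lambda/\eps)/\Lambda)$ samples, provided that
$\delta\le\eps^2/(9m\ell)$. For a class of slowly unstable systems with
quadratic tracking costs, the regret has a threshold at
$\Theta(m\ell\log\Lambda/\Lambda)$ samples, provided that $m$ is large,
$\ell\ge m$, and $\e^{-cm}\le\delta\le\ell^{-4}$. Above the threshold, the
additive constant in the regret bound is $O(\ell)$. Below it, the best constant
is $\ell\exp\Theta(\min\{\sqrt{m\log m},\,m\log m/\Lambda\})$, just as without
any data. The lower bounds hold for adaptive and randomized experiments and
controllers, and explicit deterministic algorithms attain them.
\end{abstract}

\section{INTRODUCTION}

Nonhoff and M\"uller \cite{NM21} showed that an unknown linear system can track
the minimizers of time-varying cost functions by output feedback, given one
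recorded trajectory. Their scheme extracts the steady states from the record
\cite[Lemma 1]{NM21}. Its dynamic regret is at most a constant $C_\mu$ plus a
multiple of the path length of the minimizers \cite[Theorem 2]{NM21}. Both
results rest on the fundamental lemma \cite{Willems} and need at least of order
$mn$ exact samples for $m$ inputs and $n$ states. Guarantees for noisy data are
left open in \cite{NM21}. The sequel \cite{NM22} admits noisy online
measurements for stable systems, but keeps the record exact. We ask how far the
record can be shortened in any extension to noisy data, and what happens to
$C_\mu$ if it is too short.

Sharp experiment lengths are known for related tasks. The shortest experiment
that identifies a system from exact data is found in \cite{CWR}. For state
measurements, \cite{PD} finds the shortest predetermined inputs that allow
robust stabilization at some positive noise level, and studies their noise
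tolerance. For single-input finite impulse response (FIR) systems, there are
lower bounds for worst-case identification \cite{DTT} and for
$\mathcal H_\infty$-norm estimation \cite{TBR}. These results do not give the
length that an adaptive experiment on a system with many inputs needs at a
given level of output noise.

Closest to our regret bound is the work of Chen and Hazan \cite{CH}. They prove
that the start-up cost under state feedback can be exponential in the state
dimension, using an unknown and strongly unstable state matrix. Other hardness
results rely on modes that are difficult to excite \cite{Tsiamis} or to observe
\cite{ZS}. Upper bounds for learning a stabilizing output feedback from
repeated rollouts are given in \cite{ZNQ}. The obstruction studied here is a
different one. Our systems have known poles, and their unstable modes are well
actuated and appear directly in the output. The difficulty lies in telling the
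inputs apart.

We make three contributions. First, we find the number of noisy samples needed
for the steady states of an FIR system, up to absolute constants. Second, we
locate the data length at which the regret constant for a class of unstable
systems collapses, again up to a constant factor. Third, we determine the order
of the exponent of this constant below the threshold. For polynomially small
noise it is $\sqrt{m\log m}$, whereas equally noisy state measurements give a
polynomial constant on the same class.

Section~\ref{sec:set} defines the two classes, and Section~\ref{sec:alg} gives
the algorithms. The matching bounds are stated in Section~\ref{sec:reg} and
illustrated in Section~\ref{sec:ex}. The proofs are collected in the Appendix.

\textit{Notation:} Logarithms are natural. We write $\norm\cdot$ for the
Euclidean and the induced norm, $\norm\cdot_F$ for the Frobenius norm, and
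$M^\dagger$ for the pseudoinverse. For $M\in\R^{p\times m}$ with $p\le m$,
$\sigma_{\min}(M)$ is the $p$th singular value. A sequence $u$ is identified
with $u(z)=\sum_{t\ge0}u_tz^t$, so that products are convolutions. We set
$\norm u_{[N]}^2=\sum_{t<N}\norm{u_t}^2$ and $\norm u_2=\norm u_{[\infty]}$.
For a polynomial matrix $F$, let $\norm F_\infty=\max_{|z|=1}\norm{F(z)}$.
Then $\norm{Fu}_{[N]}\le\norm F_\infty\norm u_{[N]}$.

\section{SETTING}\label{sec:set}

The input $u_t\in\R^m$ vanishes for $t<0$ and acts through an unknown filter
$G(z)=\sum_{k=0}^{\ell-1}G_kz^k$, where $G_k\in\R^{p\times m}$ and $\ell\ge7$.
After $u_t$ is chosen, $\tilde y_t=y_t+e_t\in\R^p$ is measured.

\head{Assumption 1} We have $\sum_k\norm{G_k}\le1$ and $\norm{e_t}\le\delta$
for all $t$. We write $\Lambda=\log(1/\delta)$.

\head{Definition 1} The class $\mathcal S$ consists of the systems
$y_t=(Gu)_t$. For $m=2p$ and $\kappa\ge1$, the class $\mathcal U_\kappa$
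consists of the systems
\begin{equation}\label{eq:U}
 y_{t+1}=\lambda y_t+\ell^{-1}(Gu)_t,\qquad \lambda=\e^{1/\ell},
\end{equation}
for which $\bar G:=G(1/\lambda)$ satisfies $\sigma_{\min}(\bar G)\ge1/\kappa$.
The initial value is unknown and satisfies $\norm{y_0}\le1$.

\medskip
The equilibria of a system in $\mathcal S$ are the pairs $(u,G(1)u)$. For $p=1$
its order is at most $\ell-1$. A system in $\mathcal U_\kappa$ has $p$ unstable
modes whose time constant equals the memory of the actuators. Its minimal
realization has order at most $p\ell$ and produces every free response
$\lambda^ty_0$, because $\bar G$ has full row rank. For later use, the solution
of \eqref{eq:U} is
\begin{equation}\label{eq:sol}
 \lambda^{-t}y_t=y_0+\frac1\ell\sum_{i<t}\lambda^{-i-1}G^{[t-1-i]}u_i,
 \qquad G^{[j]}=\sum_{k\le j}\lambda^{-k}G_k ,
\end{equation}
where $\norm{G^{[j]}}\le1$, and $G^{[j]}=\bar G$ for $j\ge\ell-1$.

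\head{Definition 2} An experiment of length $N$ records
$\{u^d_t,\tilde y^d_t\}_{t=0}^{N-1}$ with $\norm{u^d_t}\le1$. Each input may
depend on the earlier measurements and on a random seed. We denote by
$N^*(\eps)$ the least $N$ for which some experiment and some estimator $\hat G$
achieve $\norm{\hat G-G(1)}\le\eps$ with probability at least $2/3$, for every
system in $\mathcal S$ and every admissible noise sequence.

\medskip
For the control problem, a controller receives the record of an experiment on a
system in $\mathcal U_\kappa$ and then runs a new trajectory of that system. Its
online inputs are unconstrained. It may be randomized, it may keep learning, and
it knows $m,\ell,\kappa,\delta$. We use the costs from the simulations in
\cite{NM21}, and we keep \cite[Assumption 3]{NM21}.

\head{Assumption 2} The cost
$L_t(u,y)=\frac12\norm{u-\eta_t}^2+\frac12\norm{y-\theta_t}^2$ is revealed after
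$u_t$ is chosen. Each $(\eta_t,\theta_t)$ is an equilibrium of \eqref{eq:U} with
$\norm{\eta_t},\norm{\theta_t}\le1$.

\medskip
Let $(u^*,y^*)$ be the optimal trajectory in hindsight, and set
$(\eta_t,\theta_t)=0$ for $t<0$. The dynamic regret and the path length are
\[
 \mathcal R=\sum_{t=0}^T\big(L_t(u_t,y_t)-L_t(u_t^*,y_t^*)\big),\qquad
 V_T=\sum_{t=0}^T\big(\norm{\eta_t-\eta_{t-1}}+\norm{\theta_t-\theta_{t-1}}\big).
\]

\rem1 Our lower bounds carry over to every larger class of systems, including
those in which only a bound on the order is known, as in \cite{NM21}. Our
algorithms use the known poles. They show that the lower bounds are tight on
$\mathcal S$ and $\mathcal U_\kappa$.

\section{ALGORITHMS}\label{sec:alg}

Algorithm~1 estimates $G(z_0)$ from observations $d_t=(Gu)_t+\nu_t$. A step test
spends $\ell$ samples on each input. Algorithm~1 instead excites $b$ inputs at
once, by polynomials of increasing degree and decreasing amplitude. The $i$th
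difference of the output removes the inputs $j<i$ exactly and turns input $i$
into a constant, while the inputs $j>i$ are too small to matter. The noise
limits $b$, because the last input must remain visible.

\begin{center}
\fbox{\parbox{.93\linewidth}{
\underline{Algorithm 1: Simultaneous Probing}

Given $z_0$, $\eps$ and a noise bound $\e^{-\Lambda'}$, set
\[
 b=\min\Big\{\ell,\Big\lceil\frac{\Lambda'}{2\log(8\Lambda'/\eps)}\Big\rceil\Big\},
 \qquad s=\lceil\ell/b\rceil,\qquad \rho=\frac{\eps}{4b}.
\]
Split the inputs into $\lceil m/b\rceil$ groups of size at most $b$. For each
group in turn, number its inputs $j=0,1,\dots$, set all other inputs to zero,
and apply
\[
 u_{t,j}=\tfrac12z_0^{3\ell-t}\rho^j\binom{t/s}{j}
 \quad\text{at the local times } t=0,\dots,\ell-1+(b-1)s .
\]
With $\bar d_t=2z_0^{t-3\ell}d_t$, the column of $\hat G$ for input $i$ of the
group is
\[
 \rho^{-i}\sum_{l=0}^i(-1)^{i-l}\binom il\bar d_{\ell-1+ls}.
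\]
}}
\end{center}

\head{Lemma 1} Let $z_0\in[\e^{-1/\ell},1]$, $\eps\in(0,1]$ and
$\norm{\nu_t}\le\e^{-\Lambda'}\le z_0^{6\ell}\eps^2/(9m)$. Then Algorithm~1
satisfies $\norm{u_t}\le1$ and $\norm{\hat G-G(z_0)}\le\eps$. It takes at most
$3\ell+3m+6m\ell\log(8\Lambda'/\eps)/\Lambda'$ steps.

\medskip
An estimate of $\bar G$ suffices to control \eqref{eq:U}. Algorithm~2 follows
the act-and-wait principle \cite{Insperger}: after each correction, it lets the
unknown filter run empty.

\begin{center}
\fbox{\parbox{.93\linewidth}{
\underline{Algorithm 2: Act-and-Wait Tracking}

Given $\hat G$, let $t_j=2\ell j$ and apply $u_t=\eta_{t-1}+\bar u_t$, where
\[
 \bar u_{t_j+i}=-\lambda^{i+1}\hat G^\dagger(\tilde y_{t_j}-\theta_{t_j})
 \quad\text{for } j\ge0,\ 1\le i\le\ell,
\]
and $\bar u_t=0$ at all other times.
}}
\end{center}

\head{Lemma 2} Consider a system in $\mathcal U_\kappa$, but with arbitrary
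$y_0$, under Assumptions 1 and 2 with $0\le\delta\le1$. If
$\norm{\hat G-\bar G}\le1/(20\kappa)$, then Algorithm~2 achieves
\[
 \mathcal R\le\sum_{t=0}^TL_t(u_t,y_t)\le C\ell\,(1+\norm{y_0}^2+V_T)+C\delta^2T,
\]
where $C$ depends only on $\kappa$.

\section{LOWER BOUNDS AND REGRET ANALYSIS}\label{sec:reg}

Our first result shows that no experiment is shorter than Algorithm~1 by more
than a constant factor.

\head{Theorem 1} There is an absolute constant $\eps_0>0$ such that, for all
$m,p\ge1$, $\ell\ge7$, $0<\eps\le\eps_0$ and $0<\delta\le\eps^2/(9m\ell)$,
\[
 \max\Big\{\ell,\ \frac m2,\ \frac{m\ell\log(\Lambda/\eps)}{384\,\Lambda}\Big\}
 \le N^*(\eps)\le 3\ell+3m+\frac{6m\ell\log(8\Lambda/\eps)}{\Lambda}.
\]

For $p=1$ and $n=\ell-1$, the excitation condition of \cite[Lemma 1]{NM21}
requires $(m+1)(2n+1)-1$ samples. On $\mathcal S$, this can therefore be reduced
by a factor of order $\min\{m,\ell,\Lambda/\log(\Lambda/\eps)\}$, and by no
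more. Our main result shows that the same length governs the regret. Define
\[
 N_0=\frac{m\ell\log\Lambda}{\Lambda},\qquad
 \Gamma=\min\Big\{\sqrt{m\log m},\ \frac{m\log m}{\Lambda}\Big\}.
\]

\head{Theorem 2} There is an absolute constant $\kappa_0$ such that, for every
$\kappa\ge\kappa_0$, there are $c,C,m_0>0$ with the following property. Let
$m\ge m_0$ be even, $\ell\ge m$ and $4\log\ell\le\Lambda\le cm$, and consider
$\mathcal U_\kappa$ under Assumptions 1 and 2.
\begin{enumerate}
\item[(a)] Let $N\le cN_0$, $T=m\ell$ and $(\eta_t,\theta_t)\equiv0$. For every
experiment of length $N$ and every controller, there are a system, initial
values and noise sequences such that, with probability at least $1/2$,
\[
 \mathcal R\ge\ell\,\e^{c\Gamma}.
\]
\item[(b)] A deterministic controller without any data achieves, for all $T$,
\[
 \mathcal R\le\ell\,\e^{C\Gamma}+C\ell V_T+C\delta^2T .
\]
\item[(c)] A predetermined experiment of length at most $CN_0$ and a
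deterministic controller achieve, for all $T$,
\[
 \mathcal R\le C\ell+C\ell V_T+C\delta^2T .
\]
\end{enumerate}

In (a) we have $V_T=0$ and $\delta^2T\le1$, so the bound concerns the
counterpart of $C_\mu$. The system and the noise are fixed before the seed is
drawn. The system also satisfies \cite[Assumption 1]{NM21}, that is, every
output value belongs to an equilibrium. By (a) and (b), a record below the
threshold does not change the order of the exponent.

\rem2 The exponent reflects a trade-off. Online probing with amplitude $\e^a$
improves the signal-to-noise ratio, as in \cite{CH}. It shortens the learning
phase to about $m\log m/(a+\Lambda)$ time constants, during which the output
grows exponentially. The minimum of $a+m\log m/(a+\Lambda)$ over $a\ge0$ is of
order $\Gamma$.

\medskip
Both lower bounds come from the next lemma. For any input, it constructs a
bounded filter that hardly responds to this input, yet has gain one at $z_0$ in
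most directions. Let $q=\lfloor(\ell-1)/6\rfloor$, and note that $q\ge\ell/12$.

\head{Lemma 3} Let $z_0\in[\e^{-1/\ell},1]$, $\Lambda'\ge\log\ell$ and $N\ge0$.
For every input $u$ there is a real $m\times m$ polynomial matrix $\Psi$ of
degree at most $2q$ such that
\[
 \norm\Psi_\infty\le12,\qquad
 \norm{\Psi u}_{[N]}\le4q\,\e^{-4\Lambda'}\norm u_{[N]} .
\]
Moreover, $P=\Psi(z_0)$ is symmetric, $0\prec P\preceq I$, and for all
$\tau\in(0,1]$,
\begin{equation}\label{eq:mask}
 -\log\det P\le\frac{96N\Lambda'}{\ell},\qquad
 \#\{\text{eigenvalues of $P$ below }\tau\}
 \le\frac{96N\Lambda'}{\ell\log(\Lambda'/\tau)} .
\end{equation}

\rem3 The proof of Lemma~3 starts from a product of elementary
Blaschke--Potapov factors \cite{Potapov}, built one sample at a time as in the
computation of order bases \cite{BL}. Theorem~2 needs a further step, since a
controller need not estimate $\bar G$. It only has to solve one linear equation
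in $\bar G$, which cancels the unstable modes. Lemma~5 in the Appendix shows
that this is hard as well. For exact matrix--vector queries, lower bounds of
this kind are known \cite{BHSW,DEM}. Here there are many more noisy queries than
dimensions, and we use a potential function along a continuous-time embedding,
in the spirit of stochastic localization \cite{Eldan}.

\section{EXAMPLE}\label{sec:ex}

Let $\ell=m$, $\delta=m^{-4}$ and $\kappa=\kappa_0$, with $m$ large. By
Theorem~2, the threshold is of order $m^2\log\log m/\log m$. The regret constant
is $O(m)$ above it and $\exp\Theta(\sqrt{m\log m})$ below it.

This is an effect of output feedback. Realize \eqref{eq:U} with the state
$(x^0,\dots,x^{\ell-1})$, where $x^0=y$, $x^\ell:=0$ and
\[
 x^0_{t+1}=\lambda x^0_t+x^1_t+G_0u_t/\ell,\qquad
 x^k_{t+1}=x^{k+1}_t+G_ku_t/\ell\quad(1\le k<\ell).
\]
Only the input matrix is unknown. The vector $\zeta=\sum_k\lambda^{-k}x^k$
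obeys $\zeta_{t+1}=\lambda\zeta_t+\bar Gu_t/\ell$. If the state is measured with
error at most $\delta$, then $m$ consecutive unit pulses determine $\bar G$
within $3\sqrt m\,\ell^{3/2}\delta=3m^{-2}$. During these pulses and $\ell$
further zero inputs, the output stays bounded by an absolute constant. Lemma~2
then gives the regret constant $O(m)$ without any data.

\section{CONCLUSIONS}

For two classes of multi-input systems and small bounded noise, we found the
order of the data length needed to estimate steady states and to avoid a large
start-up regret. For the unstable class, we also found the order of the exponent
of this regret when the record is too short. The results describe scaling: the
constants $1/\eps_0$, $\kappa_0$ and $m_0$ from our proofs are very large.
Matching upper bounds for systems with unknown poles remain open.

\section*{APPENDIX}

\subsection{Proof of Lemma 1}

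We use $|\binom xj|\le B^j$ for $0\le x\le B$ and $B\ge1$, which follows from
$|x-i|\le B(i+1)$. Since $\ell\le bs\le2\ell$, each group takes at most $3\ell$
steps, and $t/s\le2b$. Hence $\norm{u_t}\le\frac12\sum_j(2b\rho)^j\le1$. The
total length is at most $3\ell(1+m/b)$, which gives the stated bound.

Let $\phi_t$ have the entries $\rho^j\binom{t/s}j$ in the current group and
zeros elsewhere. For local times $t\ge\ell-1$,
\[
 \bar d_t=\sum_kz_0^kG_k\phi_{t-k}+2z_0^{t-3\ell}\nu_t .
\]
The $i$th forward difference of $\binom xj$ is $\binom x{j-i}$ for $j\ge i$ and
zero otherwise. The noise-free part of $\hat G$ is therefore
\[
 \sum_kz_0^kG_k\Big(I+\sum_{j\ge1}\rho^j\binom{x_k}jJ^j\Big),\qquad
 x_k=\frac{\ell-1-k}{s}\in[0,b],
\]
where $J$ is the nilpotent shift within each group. It differs from $G(z_0)$ by
at most $\sum_{j\ge1}(\eps/4)^j\le\eps/3$.

Since $\Lambda'\ge\log9$, we have $b\le\Lambda'$ and thus
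$(2/\rho)^{b-1}\le(8\Lambda'/\eps)^{b-1}\le\e^{\Lambda'/2}$. The noise changes
each column by at most $2z_0^{-3\ell}\e^{-\Lambda'/2}$. It therefore changes
$\hat G$ by at most $2\sqrt m\,z_0^{-3\ell}\e^{-\Lambda'/2}\le2\eps/3$. \qed

\subsection{Proof of Lemma 2}

The first inequality holds because $L_t\ge0$. Keep $(\eta_t,\theta_t)$ constant
after time $T$. The error $\chi_t=y_t-\theta_t$ satisfies
$\chi_{t+1}=\lambda\chi_t+\ell^{-1}(G\bar u)_t+w_t$, where, by Assumption~2,
\begin{equation}\label{eq:w}
 w_t=\lambda\theta_t-\theta_{t+1}+\frac1\ell\sum_kG_k\eta_{t-k-1}
 =\theta_t-\theta_{t+1}+\frac1\ell\sum_kG_k(\eta_{t-k-1}-\eta_t).
\end{equation}
Let $\omega_j$ be the maximum of $\norm{\sum_{i=t_j}^{t-1}\lambda^{t-1-i}w_i}$
over $t_j\le t\le t_{j+1}$. In the first form in \eqref{eq:w}, the terms in
$\theta$ telescope, so $\omega_j\le4\e^2$. The second form gives
$\sum_t\norm{w_t}\le V_T$, so $\sum_j\omega_j\le\e^2V_T$. Hence
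$\sum_j\omega_j^2\le4\e^4V_T$.

Since $\sigma_{\min}(\hat G)\ge19/(20\kappa)$, we have
$\norm{\hat G^\dagger}\le2\kappa$ and
$\norm{I-\bar G\hat G^\dagger}\le1/19\le1/(2\e^2)$. The correction of period $j$
has left the filter by time $t_{j+1}$. By \eqref{eq:sol}, it contributes
$-\e^2\bar G\hat G^\dagger(\chi_{t_j}+e_{t_j})$ to $\chi_{t_{j+1}}$. Therefore
\[
 \norm{\chi_{t_{j+1}}}\le\tfrac12\norm{\chi_{t_j}}+2\e^2\delta+\omega_j ,
\]
and, after squaring and summing,
$\sum_{t_j\le T}\norm{\chi_{t_j}}^2\le C(\norm{\chi_0}^2+V_T+\delta^2T/\ell)$.
Within period $j$ we have
$\norm{\chi_t}+\norm{\bar u_t}\le C(\norm{\chi_{t_j}}+\delta+\omega_j)$. Each
period has $2\ell$ steps, and $\sum_t\norm{\eta_t-\eta_{t-1}}^2\le2V_T$. Summing
the costs proves the claim. \qed

\subsection{Proof of Lemma 3}

Let $W(z)=\sum_{i=0}^qz^i/\sum_{i=0}^qz_0^i$. Since $z_0^q\ge1/2$ and
$1-z_0\le1/q$,
\begin{equation}\label{eq:W}
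 W(z_0)=1,\qquad\norm W_\infty\le2,\qquad\norm W_2^2\le4/q,\qquad
 \norm{(z-z_0)W}_\infty\le6/q .
\end{equation}
Put $K=4\Lambda'$ and $r=\e^{-K/q}$. Then $r/(1-r)\le q/K$.

We construct polynomial matrices $\Theta_t$ such that $z^t$ divides
$\Theta_t(z)u(z/r)$. Start with $\Theta_0=I$. Given $\Theta_t$, let $\Pi_t$ be
the orthogonal projector onto a line that contains the coefficient of $z^t$ in
$\Theta_t(z)u(z/r)$, and set
\[
 \Theta_{t+1}(z)=(I-\Pi_t+z\Pi_t)\,\Theta_t(z).
\]
The matrix $\Theta=\Theta_N$ is unitary on the unit circle, and
$\det\Theta=z^N$. In particular, its coefficients and its values in the unit
disk have norm at most one.

Let $F(z)=K\Theta(rz)$, so that $\norm{Fu}_{[N]}=0$. Let $E$ collect the terms
of $F$ of degree greater than $q$. For $|z|\le1$, Cauchy's estimate and a
geometric series give
\begin{equation}\label{eq:F}
 \norm{F'(z)}\le\frac{Kr}{1-r}\le q,\qquad
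 \norm{E(z)}\le\frac{Kr^{q+1}}{1-r}\le q\e^{-K}\le1 .
\end{equation}
Take a singular value decomposition $F(z_0)=U_1\diag(Ks_i)U_2^\top$. Then
$0<s_i\le1$ and
\begin{equation}\label{eq:s}
 \sum_i\log(1/s_i)=-N\log(rz_0)\le2NK/q\le96N\Lambda'/\ell .
\end{equation}
Set $\psi_i=\min\{1,Ks_i\}$ and $D=U_2\diag(\psi_i/(Ks_i))U_1^\top$, so that
$\norm D\le1$. Define
\[
 \Psi=WD\,\big(F-E+E(z_0)\big).
\]
Its degree is at most $2q$, and $P=DF(z_0)=U_2\diag(\psi_i)U_2^\top$. From
\[
 \Psi=WP+WD\big(F-F(z_0)\big)-WD\big(E-E(z_0)\big)
\]
and \eqref{eq:W}, \eqref{eq:F}, we get $\norm\Psi_\infty\le2+6+4$. Furthermore,
\[
 \norm{\Psi u}_{[N]}=\norm{WD(E-E(z_0))u}_{[N]}\le4q\e^{-K}\norm u_{[N]} .
\]
Finally, $\psi_i\ge s_i$, and $\psi_i<\tau$ implies
$\log(1/s_i)>\log(\Lambda'/\tau)$. Thus \eqref{eq:mask} follows from
\eqref{eq:s}. \qed

\subsection{A random system}

Both lower bounds use the following model. Let $p\le m$,
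$\delta\le1/(9m\ell)$ and $z_0\in[\e^{-1/\ell},1]$. Set $\beta=10^{-9}$ and
$a=\sqrt{\beta/m}/560$. Let $H$ be a random $p\times m$ polynomial matrix of
degree at most $5q$. Its rows $h$ are independent, with density proportional to
$\e^{-Q(h)/2}$, where
\[
 Q(h)=\norm{h(z_0)}^2+\beta q\norm h_2^2 .
\]
With $W$ from \eqref{eq:W}, define $G=aWH$ and $X=H(z_0)$. Then
$\deg G\le\ell-1$ and $G(z_0)=aX$. The form $Q$ splits over the $m$ inputs, so
the polynomial entries of $H$ are independent and identically distributed. The
entries of $X$ are $\mathcal N(0,\varsigma)$, where
\[
 1/\varsigma=1+\beta q\Big/\sum_{k=0}^{5q}z_0^{2k}\in[1,1+4\beta].
\]

A deterministic algorithm collects two records $i=1,2$, one after the other, of
fixed lengths $0\le N_i\le m\ell$. It observes
\begin{equation}\label{eq:obs}
 d^i_t=(Gu^i)_t+\nu^i_t,\qquad 0\le t<N_i,
\end{equation}
where the $\nu_t^i\sim\mathcal N(0,\delta^4I)$ are independent of each other and
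of $H$. Each input is a function of the earlier observations. We assume that
$\norm{u^i}_{[N_i]}\le\e^{\Lambda_i}$ always holds, for fixed
$\Lambda_i\ge\Lambda$.

Every observation applies one known linear functional to all rows of $H$ and
adds independent noise. By Gaussian conditioning, the rows of $X$ are therefore
independent and Gaussian given the first $j$ observations. They have a common
covariance $\Sigma_j\succ0$, and their means form a matrix $M_j$. These satisfy
\begin{equation}\label{eq:kal}
 M_{j+1}=M_j+\xi_jf_j^\top,\qquad\Sigma_{j+1}=\Sigma_j-f_jf_j^\top,\qquad
 M_0=0,\quad\Sigma_0=\varsigma I .
\end{equation}
Here the normalized innovations $\xi_j$ are independent $\mathcal N(0,I_p)$
vectors, and $f_j\in\R^m$ is a function of $\xi_0,\dots,\xi_{j-1}$. We write $M$
and $\Sigma$ for the final values.

We use two facts about a $p\times m$ standard Gaussian matrix $Y$
\cite[Theorem II.13]{DS}: for $t>0$,
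\begin{equation}\label{eq:DS}
 \E\norm Y\le\sqrt m+\sqrt p,\qquad
 \Pr\big(\sigma_{\min}(Y)\le\sqrt m-\sqrt p-t\big)\le\e^{-t^2/2}.
\end{equation}

\head{Lemma 4} With probability at least $0.9$, we have $\sum_k\norm{G_k}\le1$
and $\norm{\nu^i_t}\le\delta$ for all $i,t$. Moreover, for every outcome there
are matrices $0\prec P_i\preceq I$ that satisfy \eqref{eq:mask} with
$(N,\Lambda')=(N_i,\Lambda_i)$, such that
\begin{equation}\label{eq:prec}
 \Sigma^{-1}\preceq I+10^{-4}(P^\top P)^{-1},\qquad P=P_2P_1 .
\end{equation}

\begin{proof}
The covariance of the coefficients of $H$ is at most $I/(\beta q)$. By
\eqref{eq:W}, the entries of $G_k$ are thus i.i.d.\ centered Gaussians with
variance at most $4a^2/(\beta q^2)$. By \eqref{eq:DS},
$\E\norm{G_k}\le1/(140q)$. At most $7q$ coefficients are nonzero, so
$\E\sum_k\norm{G_k}\le1/20$. Also,
$\E\sum_{i,t}\norm{\nu_t^i}^2\le2m^2\ell\delta^4\le\delta^2/20$. Markov's
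inequality gives the first claim.

Now fix an outcome. The precision of a Gaussian marginal is obtained by
minimizing the joint precision. Hence, for every row vector $g$,
\begin{equation}\label{eq:var}
 g\Sigma^{-1}g^\top=\min_{h(z_0)=g}\Big\{Q(h)+\frac{a^2}{\delta^4}
 \sum_{i=1}^2\norm{Whu^i}_{[N_i]}^2\Big\},
\end{equation}
where $\deg h\le5q$. Apply Lemma~3 to $(u^1,N_1,\Lambda_1)$ to obtain $\Psi_1$,
and then to $(\Psi_1u^2,N_2,\Lambda_2)$ to obtain $\Psi_2$. Let
$P_i=\Psi_i(z_0)$, $v=gP^{-1}$ and $h=Wv\Psi_2\Psi_1$. This $h$ is feasible in
\eqref{eq:var}, and
\[
 q\norm h_2^2\le4\cdot12^4\norm v^2,\qquad
 \norm{Whu^i}_{[N_i]}\le4\cdot12\cdot4q\,\e^{-3\Lambda_i}\norm v
 \le192\,\delta^2\norm v .
\]
Since $(192a)^2\le\beta$, the minimum is at most
$\norm g^2+(4\cdot12^4+2)\beta\norm v^2\le\norm g^2+10^{-4}\norm v^2$.
\end{proof}

\head{Lemma 5} Let $p\ge40$, and suppose that $\tr(I-\Sigma)\le p/1280$ for
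every outcome. Let $x\in\R^p$ be a fixed unit vector, and let $v\in\R^m$ be a
function of the observations. Then, with probability at least $0.9-16/p$,
\[
 \norm{x+Xv}^2\ge\tfrac1{40}(\det\Sigma)^{8/p}.
\]

\begin{proof}
By adding independent Brownian bridges, we obtain a standard Brownian motion $B$
in $\R^p$ with $B_{j+1}-B_j=\xi_j$. Interpolate \eqref{eq:kal} by
$dM_t=dB_t\,f^\top$ and $d\Sigma_t=-ff^\top dt$, where
$f=f_{\lfloor t\rfloor}$. Put $s=p/8\ge5$ and
\[
 S=M_t\Sigma_t^{-1}M_t^\top,\qquad R=(sI+S)^{-1},\qquad\Phi=x^\top Rx .
\]

Stop the process when $\norm{M_t}_F^2$ reaches $p^2/64$. Since
$\E\norm M_F^2=p\,\E\tr(\Sigma_0-\Sigma)\le p^2/1280$, Doob's inequality shows
that this happens with probability at most $1/20$. The matrix $\Sigma_t$ has at
most $p/4$ eigenvalues below $1/2$. Thus $S$ is at most $2M_tM_t^\top$ plus a
matrix of rank at most $p/4$. Before stopping, $2M_tM_t^\top$ has at most $p/4$
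eigenvalues above $s$. So at least $p/2$ eigenvalues of $S$ are at most $s$, and
\begin{equation}\label{eq:trR}
 \tr R\ge2\ge1+5/s .
\end{equation}

Let $\mu=M_t\Sigma_t^{-1}f$, $\sigma=f^\top\Sigma_t^{-1}f$, $w=Rx$ and
$\alpha=\mu^\top w$. Then $d\log\det\Sigma_t=-\sigma\,dt$, and It\^o's formula
gives
\begin{align*}
 dS&=\mu\,dB^\top+dB\,\mu^\top+(\mu\mu^\top+\sigma I)\,dt,\\
 d\Phi&=-2\alpha\,w^\top dB+\Big(\norm{R^{1/2}(\mu w^\top+\alpha I)}_F^2
 -\alpha^2-\sigma\norm w^2\Big)dt .
\end{align*}
Restricting the matrix to $w^\perp$ shows that the squared Frobenius norm is at
least $\alpha^2(\tr R-1/s)$. Also, $\norm w^2\le\Phi/s$. Before stopping, the
drift of $1/\Phi$ is therefore at most
\[
 \frac{\alpha^2(1+1/s-\tr R)+\sigma\norm w^2}{\Phi^2}
 +\frac{4\alpha^2\norm w^2}{\Phi^3}
 \le\frac{\alpha^2(1+5/s-\tr R)}{\Phi^2}+\frac{\sigma}{s\Phi}
 \overset{\eqref{eq:trR}}{\le}\frac{\sigma}{s\Phi}.
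\]
It follows that the stopped process $(\det\Sigma_t)^{1/s}/(s\Phi)$ is a
nonnegative local supermartingale. It starts at a value of at most one, so it
reaches $20$ with probability at most $1/20$. Hence, with probability at least
$0.9$, the final value of $\Phi$ satisfies $s\Phi\ge(\det\Sigma)^{1/s}/20$.

Given the observations, $x+Xv$ is Gaussian with mean $x+Mv$ and covariance
$(v^\top\Sigma v)I_p$. The conditional mean of $\norm{x+Xv}^2$ is
\[
 \varrho=\norm{x+Mv}^2+p\,v^\top\Sigma v
 \ge\min_{v'}\big\{\norm{x+Mv'}^2+s\,v'^\top\Sigma v'\big\}=s\Phi .
\]
The conditional variance is
$4(v^\top\Sigma v)\norm{x+Mv}^2+2p(v^\top\Sigma v)^2\le4\varrho^2/p$. By
Chebyshev's inequality, $\norm{x+Xv}^2\ge\varrho/2$ with probability at least
$1-16/p$.
\end{proof}

\subsection{Proof of Theorem 1}

The upper bound is Lemma~1 with $z_0=1$ and $\Lambda'=\Lambda$. If $N<\ell$, the
two systems $\pm z^{\ell-1}G_*$ with $\norm{G_*}=1$ both produce zero outputs.
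Thus $N^*(\eps)\ge\ell$.

Now suppose that $N\le m/2$ or $N\le m\ell\log(\Lambda/\eps)/(384\Lambda)$. In
both cases $N\le m\ell$, because $\log(\Lambda/\eps)\le\Lambda$. We may take
$p=1$ by setting the other outputs and their noise to zero. Fix the seed, and
use the random system with $z_0=1$, $N_1=N$, $N_2=0$ and
$\Lambda_1=\Lambda_2=\Lambda$. Then $P_2=I$ by \eqref{eq:mask}.

We claim that at least $k=\lceil m/2\rceil$ eigenvalues of $\Sigma$ are at least
$\eps/2$. In the first case, this holds because $\Sigma_0-\Sigma$ has rank at
most $N$. In the second case, \eqref{eq:mask} with $\tau=\sqrt\eps$ shows that
at most $m/2$ eigenvalues of $P_1$ lie below $\sqrt\eps$. The claim then follows
from \eqref{eq:prec}.

Project $G(1)=aX$ onto $k$ corresponding eigenvectors. The conditional density
of the projection is at most $(\pi a^2\eps)^{-k/2}$, and a ball of radius $\eps$
in $\R^k$ has volume at most $(2\pi\e\eps^2/k)^{k/2}$. Hence
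\[
 \Pr\big(\norm{\hat G-G(1)}\le\eps\big)\le\Big(\frac{2\e\eps}{ka^2}\Big)^{k/2}.
\]
Since $ka^2\ge\beta/(2\cdot560^2)$, this is at most $0.1$ for a small absolute
$\eps_0$. Average over the seed and condition on the event in Lemma~4. We find
an admissible system and noise sequence for which the success probability is at
most $1/9$. \qed

\subsection{Proof of Theorem 2}

Throughout, $m_0$ is sufficiently large and $z_0=1/\lambda$. Let
$\Lambda_*=\max\{\Lambda,\sqrt{m\log m}\}$. Then $\Gamma\Lambda_*=m\log m$ and
$\Lambda_*=\max\{\Lambda,\Gamma\}$. The measurements determine
\begin{equation}\label{eq:d}
 d_t:=\ell(\tilde y_{t+1}-\lambda\tilde y_t)=(Gu)_t+\ell(e_{t+1}-\lambda e_t).
\end{equation}

\subsubsection*{Part 1 (Upper Bounds)}
The noise in \eqref{eq:d} has norm at most $3\ell\delta\le\e^{-\Lambda/2}$. Let
$\eps=1/(20\kappa)$. Since $\e^{-\Lambda/2}\le m^{-2}$, Lemma~1 applies with
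$\Lambda'=\Lambda/2$. As $N_0\ge\ell\ge m$, the experiment has length at most
$CN_0$. Lemma~2 then proves (c).

For (b), apply the inputs of Algorithm~1 online, multiplied by $\e^\Gamma$, and
divide $d_t$ by $\e^\Gamma$. The noise is now at most
$\e^{-\Gamma-\Lambda/2}\le\e^{-\Lambda_*/2}$, so we can take
$\Lambda'=\Lambda_*/2$. Then apply $\ell$ zero inputs. Since $\Lambda_*\le m$,
this phase lasts at most $C\ell\Gamma$ steps. By \eqref{eq:sol},
$\norm{y_t}\le\lambda^t(1+\e^\Gamma)\le\e^{C\Gamma}$ throughout the phase, after
enlarging $C$. Now reset the clock and run Algorithm~2. The reset increases the
path length by at most $2$, and Lemma~2 proves (b).

\subsubsection*{Part 2 (The Hard Instance)}
Let $\gamma=10^{-7}$ and $c=\gamma/2$. Then $\Lambda_*\le\gamma m/2$, which gives
\begin{equation}\label{eq:big}
 \e^{\gamma\Gamma}\ge m^2 .
\end{equation}
Put $T_0=\lceil\gamma\ell\Gamma\rceil\le2\gamma\ell\Gamma$, and note that
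$T_0+\ell\le T$. Fix the seed. We modify the controller so that it applies zero
from the first time at which its input energy $\sum_t\norm{u_t}^2$ would exceed
$\ell\e^{\gamma\Gamma}$. Whenever this changes the run, the original controller
has cost at least $\frac12\ell\e^{\gamma\Gamma}$.

Draw the random system. Record 1 is the experiment, with $N_1=N$ and
$\Lambda_1=\Lambda$. Record 2 is the online run of the modified controller, with
$N_2=T_0$ and $\Lambda_2=\Lambda_*$. The required bounds on the inputs hold,
because $\sqrt{m\ell}\le\e^\Lambda$ and
$\ell\e^{\gamma\Gamma}\le\e^{2\Lambda_*}$. Fix a unit vector $x\in\R^p$. In
record $i$, choose
\[
 e^i_t=-\frac1\ell\sum_{j=t}^{N_i-1}\lambda^{t-j-1}\nu^i_j,\qquad
 y^i_0=\tfrac12x-e^i_0 ,
\]
where empty sums are zero. Then $\tilde y_0^i=x/2$, and
$\ell(e^i_{t+1}-\lambda e^i_t)=\nu_t^i$ for $t<N_i$. By \eqref{eq:d}, the
measurements $\tilde y^i_0,\dots,\tilde y^i_t$ are functions of the observations
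$d^i_0,\dots,d^i_{t-1}$ in \eqref{eq:obs}, for $t\le N_i$. Lemmas 4 and 5 are
thus available.

Since $\ell(\lambda-1)\ge1$, we have $\norm{e_t^i}\le\max_j\norm{\nu_j^i}$. By
\eqref{eq:DS} with $p=m/2$ and $t=\sqrt m/25$, we have
$\sigma_{\min}(X)\ge\sqrt m/4$ except with probability $\e^{-m/1250}$. Set
$\kappa_0=4/(a\sqrt m)$, which is an absolute constant. Almost surely, $G(1)$
has full row rank, so every output value belongs to an equilibrium. By Lemma~4,
the system, the initial values and the noise are therefore admissible with
probability at least $0.85$.

\subsubsection*{Part 3 (Remaining Uncertainty)}
By \eqref{eq:mask} with $\tau=1$ and $\log\Lambda_*\ge\frac12\log m$, the
matrices $P_1$ and $P_2$ have at most $96\gamma m$ and $384\gamma m$ eigenvalues
below one, respectively. So $P$ is a contraction that acts as the identity on a
subspace of codimension at most $480\gamma m$. By \eqref{eq:prec},
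\[
 \tr(I-\Sigma)\le(480\gamma+10^{-4})\,m\le p/1280 .
\]
Moreover, $-\log\det P\le288\gamma m\log m$ by \eqref{eq:mask}, and
$\Sigma\succeq\frac12P^\top P$ by \eqref{eq:prec}. Consequently,
\[
 \tfrac1{40}(\det\Sigma)^{8/p}\ge\tfrac1{40}\,2^{-16}m^{-9216\gamma}\ge16/m .
\]
Apply Lemma~5 to $v=\frac{2a}{\ell}\sum_{i\le T_0-\ell}\lambda^{-i-1}u_i$, where
$u$ is the online input. With probability at least $0.85$,
\begin{equation}\label{eq:res}
 \norm{x+Xv}\ge4/\sqrt m .
\end{equation}

\subsubsection*{Part 4 (Growth of the Output)}
Suppose that the instance is admissible and that \eqref{eq:res} holds. Let
$T_0\le t<T_0+\ell$. By \eqref{eq:sol} and $\bar G=aX$,
\[
 \lambda^{-t}y_t=\tfrac12(x+Xv)-e_0
 +\frac1\ell\sum_{T_0-\ell<i<t}\lambda^{-i-1}G^{[t-1-i]}u_i .
\]
The sum has at most $2\ell$ terms, and in each of them
$\lambda^{-i-1}\le\e^{1-\gamma\Gamma}$. By the Cauchy--Schwarz inequality, the
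energy bound and \eqref{eq:big}, the last term has norm at most
$4\e^{-\gamma\Gamma/2}\le4/m$. Hence
\[
 \norm{y_t}\ge\e^{\gamma\Gamma}\Big(\frac2{\sqrt m}-\delta-\frac4m\Big)
 \ge\e^{\gamma\Gamma/2}
\]
at $\ell$ time steps. So the original controller has cost at least
$\frac12\ell\e^{\gamma\Gamma}$, whether or not the modification changed the run.

By Lemma~2 with $\hat G=\bar G$ and $\delta=0$, the optimal cost in hindsight is
at most $C\ell$. By \eqref{eq:big}, it follows that
$\mathcal R\ge\ell\e^{\gamma\Gamma/2}$. For every seed, the instance is thus
admissible and this bound holds with probability at least $0.7$. By Fubini's
theorem, there is an admissible instance for which the bound holds with
probability at least $1/2$ over the seed. This proves (a). \qed

\end{document}
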